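# Waiting for the Next Record

Claude

*Autonomous unpublished manuscript*

### When Pure Localisation Search is Somewhat Adaptive

**Abstract.** We ask how long Lipschitz Pure Localisation Search waits between one record and the next. Suppose the objective takes each value on a null set, and the algorithm uses a strict overestimate of its Lipschitz constant. Then the expected wait after the $k$th record is at least the $k$th logarithmic moment of the optimality gap, suitably normalised. It is at most a constant times a geometrically discounted sum of these moments. This gives a necessary and sufficient condition for the algorithm to be Somewhat Adaptive, in every dimension: the normalised volumes of the level sets must have bounded averages over windows of square-root length. At quadratic minima the waits grow like $2^k$. On the $n$-dimensional witch's hat, even with the exact constant, the longest expected wait is at least exponential in $n$.

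**Key words:** Global optimisation, random search, localisation, records, complexity.

## 1. Introduction

Pure Adaptive Search (PAS) draws each point uniformly from the region where the objective improves on the best known value. On Lipschitz problems its expected number of iterations is at most linear in dimension [12]. Baritompa, Zhang, Mladineo, Wood and Zabinsky [2] relaxed this ideal to Somewhat Adaptive Search (SAS), which may pause between records provided the expected pauses have a common bound $\beta$. They also introduced Lipschitz Pure Localisation Search (LPLS), which samples uniformly from the points not yet excluded by a Lipschitz bound. They proved that LPLS is SAS for functions of one variable which agree with $|x|$ near the minimum and whose exact Lipschitz constant is used.

The spherical form of LPLS was later studied under the name LIPO by Malherbe and Vayatis [7]. They bound the error after a given number of evaluations, with fast rates under a growth condition at a unique optimiser. For algorithms which certify accuracy $\epsilon$ using a strict overestimate of the Lipschitz constant, the optimal number of evaluations is now known to be of order $\int(f-\min f+\epsilon)^{-n}$; see [6, 1, 13]. These results concern total work, and total work does not decide whether the individual pauses are bounded (Section 5). Hesitant adaptive search [4] does model pauses, but makes them depend on the current value alone. Those of LPLS depend on its whole history.

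How long does LPLS wait for its $k$th record, and for exactly which functions do these waits stay bounded?

We answer this for functions which take each value on a null set, when the parameter $M$ of the algorithm exceeds the Lipschitz constant $L$. A margin between the two near the minimisers is enough. The waits are governed by the moments of $\ln(1/(f-\min f))$ (Theorems 3.1 and 3.2). If $V(y)$ is the fraction of the domain on which $f\le\min f+y$, it follows that LPLS is SAS precisely when

$$\sup_{s\ge1}\ \frac1{\sqrt s}\int_s^{s+\sqrt s}e^{nu}\,V(e^{-u})\,du<\infty \tag{1.1}$$

(Theorem 4.1). A sharp minimum is therefore sufficient, but not necessary. Our lower bound also rules out the possibility, raised at the end of [2], that $\beta$ is polynomial in dimension on the witch's hat (Corollary 2.1).

The main idea is that the number of records in a sample depends only on its order. We bound the time at which a small region leaves the localisation by a random variable which ignores the order of the early points. This separates the counting of records from the geometry.

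Section 2 describes the algorithm and proves the lower bound. Section 3 gives the upper bound, and Section 4 the criterion for SAS. Section 5 contains examples and the limits of the results.

## 2. Lipschitz Pure Localisation Search (LPLS)

Let $S\subset\mathbf R^n$ be convex and compact with non-empty interior, and let $\lambda$ be Lebesgue measure scaled so that $\lambda(S)=1$. We minimise $f$ over $S$, with minimum value $y_*$ attained at $x_*$. Put

$$g=f-y_*,\qquad V(y)=\lambda\{x\in S:g(x)\le y\}.$$

**We assume throughout that $f$ has no flats**, meaning that $\lambda\{f=y\}=0$ for every $y$.

Let $D$ be a convex body with the origin in its interior. Write $\|v\|=\min\{t\ge0:v\in tD\}$ and $\omega=\lambda(D)$. We call $f$ *$L$-Lipschitz* if

$$f(z)-f(x)\le L\|x-z\|\qquad\text{for all }x,z\in S. \tag{2.1}$$

**DEFINITION 2.1.** Let $f$ be $M$-Lipschitz. *LPLS with parameter $M$* chooses $X_1$ uniformly on $S$, and $X_{k+1}$ uniformly on the localisation

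$$\Big\{x\in S:\ f(X_i)-M\|x-X_i\|\le\min_{j\le k}f(X_j)\ \text{ for all } i\le k\Big\}.$$

A ball $D$ gives the Spherical PLS of [2], and a simplex gives Simplicial PLS. Let $R(k)$ be the iteration at which the $k$th record occurs, with $R(0)=0$, and put

$$I_k=R(k)-R(k-1),\qquad \beta=\sup_kE[I_k].$$

The record values of LPLS are distributed as those of PAS [2, Theorem 3.1]. Hence LPLS is SAS exactly when $\beta<\infty$.

As in [7], we realise the algorithm by rejection. Let $\xi_1,\xi_2,\ldots$ be independent uniform points of $S$, called *trials*. A trial is *accepted*, and evaluated, if it lies in the current localisation $\Lambda_m$. Here $m$ counts trials, and $\Lambda_0=S$. Every improving trial is accepted, so LPLS has the same records as the sequence of trials. Thus, with $\alpha_m=\min_{i\le m}g(\xi_i)$,

$$\Lambda_m=\{x\in S:\ g(\xi_i)-M\|x-\xi_i\|\le\alpha_m\text{ for all accepted }\xi_i,\ i\le m\}.$$

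These sets decrease with $m$. If $K_m$ is the number of records among the first $m$ trials, then $I_{k+1}$ is the number of accepted trials $\xi_{m+1}$ for which $K_m=k$.

For independent values with a common continuous distribution, the record indicators are independent, and the $m$th has mean $1/m$ (Rényi [9]). Hence $E[z^{K_m}]=z(z+1)\cdots(z+m-1)/m!$, which gives

$$\sum_{m\ge0}w^mP[K_m=k]=\frac1{k!}\ln^k\frac1{1-w}\qquad(0\le w\le1), \tag{2.2}$$

$$P[K_m=i]\le\frac{(1+\ln m)^{i-1}}{m\,(i-1)!},\qquad E\big[2^{K_t-K_m}\big]\le\frac tm\qquad(i\ge1,\ t\ge m\ge1). \tag{2.3}$$

Call a Borel set $A\subseteq S$ a *guard* for $x$ if $x\in\Lambda_m$ whenever none of $\xi_1,\ldots,\xi_m$ lies in $A$.

**THEOREM 2.1.** *Let $a:S\to[0,1]$ be measurable, and suppose that every $x\in S$ has a guard of measure at most $a(x)$. Then for all $k\ge0$,*

$$E[I_{k+1}]\ \ge\ \frac1{k!}\int_S\ln^k\frac1{a(x)}\,d\lambda(x).$$

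**COROLLARY 2.1.**

*(i) For the cone $f(x)=\|-x\|$ on $S=-D$, and any $M\ge1$, we have $\beta\ge2^n/(14\sqrt n)$.*

*(ii) If $f$ is $L$-Lipschitz, $L\le M$, and all its global minimisers are interior to $S$, then $\liminf_kE[I_k]\ge\frac12(M/L)^n$.*

When $D$ is a simplex, the cone in (i) is the higher dimensional witch's hat of [2]. Part (i) quantifies the observation in [11] that the removed regions have little volume in high dimension.

*Proof of Theorem.* Let $A$ be such a guard for $x$. Conditional on avoiding $A$, the first $m$ trials are still independent with a common continuous distribution of values. The law of $K_m$ is therefore unchanged, so

$$P[x\in\Lambda_m,\ K_m=k]\ge(1-a(x))^mP[K_m=k].$$

Now $E[I_{k+1}]=\int_S\sum_mP[x\in\Lambda_m,\ K_m=k]\,d\lambda(x)$, and (2.2) completes the proof. □

*Proof of Corollary.* (i) Here $L=\omega=1$, $0\le g\le1$ and $V(y)=y^n$. The set

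$$\{z\in S:\ g(z)<\tfrac12\ \text{ or }\ \|x-z\|<\tfrac12\}$$

is a guard for $x$, of measure at most $2^{1-n}$. Thus $E[I_{k+1}]\ge t^k/k!$ with $t=(n-1)\ln2$. By Chebyshev's inequality, the Poisson distribution of mean $t$ has an atom of mass at least $3/(4(4\sqrt t+1))\ge3/(20\sqrt n)$. Multiplying by $e^t=2^{n-1}$ gives the bound.

(ii) Choose $h>0$ so that $\{g\le h\}$ is interior to $S$. For $y',t\ge0$ with $y'+t\le h$, condition (2.1) gives $\{g\le y'\}-(t/L)D\subseteq\{g\le y'+t\}$. By the Brunn–Minkowski inequality,

$$V(y'+t)^{1/n}\ge V(y')^{1/n}+\omega^{1/n}t/L. \tag{2.4}$$

Let $g(x)=y\le h$. Define $r$ by $\omega r^n=(L/M)^nV(y)$, and put $y'=y-(M-L)r$. If $\|x-z\|\ge r$, then $g(z)-M\|x-z\|\le y'$. Hence

$$\{z\in S:\ \|x-z\|<r\ \text{ or }\ g(z)<y'\}$$

is a guard for $x$. If $y'>0$, then (2.4) gives $V(y')\le(L/M)^nV(y)$. In every case the guard has measure at most $\sigma V(y)$, where $\sigma=2(L/M)^n$.

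The variable $V(g(\xi_1))$ is uniform on $[0,1]$. For fixed $0<v_0<\min\{V(h),1/\sigma\}$, the theorem therefore gives

$$E[I_{k+1}]\ge\frac1{k!}\int_0^{v_0}\ln^k\frac1{\sigma v}\,dv=\frac1\sigma\int_{\ln(1/(\sigma v_0))}^\infty\frac{e^{-t}t^k}{k!}\,dt.$$

The right side tends to $1/\sigma$. □

## 3. Logarithmic Moments and Waiting Times

For $L<M$ define

$$b(x)=\min\Big\{1,\ \omega\Big(\frac{g(x)}{M-L}\Big)^n\Big\},\qquad J_k=\frac1{k!}\int_S\ln^k\frac1{b(x)}\,d\lambda(x).$$

Thus $J_0=1$, and later $J_k$ may be infinite.

**THEOREM 3.1.** *Let $f$ be $L$-Lipschitz with no flats, and let $M>L$. There are constants $C<\infty$ and $\rho\in(0,1)$, depending only on $S$, $D$ and $L/M$, such that for all $k\ge0$,*

$$J_k\ \le\ E[I_{k+1}]\ \le\ C\sum_{i=0}^k\rho^{k-i}J_i .$$

Summing a geometric series gives the following at once.

**COROLLARY 3.1.** *Under the same hypotheses, with $C'=C/(1-\rho)$,*

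$$\sup_kJ_k\le\beta\le C'\sup_kJ_k,\qquad\sum_{i<k}J_i\le E[R(k)]\le C'\sum_{i<k}J_i.$$

*Proof of Theorem.* By (2.1),

$$g(z)-M\|x-z\|\le g(x)-(M-L)\|x-z\|. \tag{3.1}$$

So $\{z\in S:\|x-z\|<g(x)/(M-L)\}$ is a guard for $x$, of measure at most $b(x)$. The lower bound follows from Theorem 2.1.

For the upper bound, divide $f$ by $M$, so that $M=1$, and put $\eta=1-L$. Positive constants $c,C,\ldots$ depend only on $S$, $D$ and $\eta$, and $c$ and $C$ may change from line to line.

Let $|v|=\max\{\|v\|,\|-v\|\}$, which is a norm. Choose $\kappa\ge1$ with $|v|\le\kappa\|v\|$ for all $v$, and let $d$ be the diameter of $S$ in this norm. Then $|g(x)-g(z)|\le|x-z|$ and $g\le d$. By convexity,

$$\lambda\{z\in S:|z-x|\le t\}\ge(t/d)^n\qquad(x\in S,\ 0<t\le d). \tag{3.2}$$

In particular, $V(t)\ge(t/d)^n$ for these $t$.

We first count the evaluations near a single point. Fix $q\in S$ with $r=g(q)>0$, and set

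$$\varepsilon=\frac\eta{20\kappa},\qquad r'=\frac r{8\kappa},\qquad m_0=\lceil(d/r)^n\rceil,\qquad Q=\{x\in S:|x-q|\le\varepsilon r\}.$$

The *cone* of $z\in S$ is the function $F_z(x)=g(z)-\|x-z\|$. It is 1-Lipschitz in $x$ for $|\cdot|$. The points whose cones matter near $q$ form the set

$$U=\{z\in S:F_z(q)\ge-3\varepsilon r\}.$$

We also write $U'=\{z\in\mathbf R^n:\|q-z\|\le2r/\eta\}$. This set is convex, and $\lambda(U')\le C/m_0$.

We need four facts. The first two are packing estimates of a familiar kind (compare [1]). The last two control the small holes which may be left in the localisation. The same difficulty arises in random sequential packing [5, 10], but we use no results from that theory.

**FACT 1.** *We have $U\subseteq U'$, and $g\ge2r'$ on $U$. If $x\in S$ and $|x-q|\le2\varepsilon r$, then $x\in U$, and $F_z(x)<0$ for every $z\in S\setminus U$.*

*Proof of Fact 1.* By (3.1), $F_z(q)\le r-\eta\|q-z\|$, so $U\subseteq U'$. If $g(z)<r/(4\kappa)$, then

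$$\kappa\|q-z\|\ge r-g(z)>3r/4,$$

whence $F_z(q)<-r/(2\kappa)<-3\varepsilon r$. Finally, for $x$ as stated, $F_x(q)\ge r-2|x-q|>0$, and $F_z(x)\le F_z(q)+2\varepsilon r$. □

**FACT 2.** *There is a constant integer $p$ such that, once $\alpha_m\le r'$, at most $p$ further trials in $U$ are accepted.*

*Proof of Fact 2.* If $z$ and then $z'$ are two such trials, then $F_z(z')\le r'$. Hence $|z'-z|\ge g(z)-r'\ge r'$. The diameter of $U$ is at most $Cr'$. □

For a finite set $A\subseteq S$, put

$$\mu(A)=\min_{x\in Q}\ \max_{z\in A}F_z(x),\qquad\mu(\emptyset)=-\infty.$$

Call $A$ *$\delta$-critical* if $A\subseteq U$ and $|\mu(A)|\le\delta r$.

**FACT 3.** *For $0<\delta\le\varepsilon$ and $l\ge1$, the probability that $\{\xi_1,\ldots,\xi_l\}$ is $\delta$-critical is at most $\delta(C/m_0)^l$.*

*Proof of Fact 3.* Every point $z$ of a critical set satisfies $\|q-z\|\ge r/(4\kappa)$. Otherwise $|q-z|<r/4$, so $F_z(q)>r/2$ and $F_z>\delta r$ throughout $Q$.

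Contract towards $q$ by $T_uz=z+u(q-z)$, where $0\le u\le\frac12$. This map preserves $S$ and $U'$. By (2.1),

$$g(T_uz)\ge g(z)-Lu\|q-z\|.$$

For $x\in Q$, convexity of $\|\cdot\|$ gives

$$\|x-z\|-\|x-T_uz\|\ge u\big(\|x-z\|-\|x-q\|\big)\ge u\big(\|q-z\|-2\varepsilon r\big).$$

Adding these inequalities, we find for each $z$ in a critical set that

$$F_{T_uz}(x)-F_z(x)\ge u\big(\eta\|q-z\|-2\varepsilon r\big)\ge3u\varepsilon r.$$

So if $A$ is critical and $\delta/\varepsilon\le u\le\frac12$, then $T_uA$ is not critical.

Let $\mathcal C\subseteq U^l$ be the set of critical $l$-tuples. Consider its images $T_u\mathcal C$, as $u$ runs over the multiples of $\delta/\varepsilon$ in $[0,\frac12]$. They are disjoint, because for $u>u'$ we have

$$T_{u'}^{-1}T_u=T_v,\qquad v=\frac{u-u'}{1-u'}\in\big[\delta/\varepsilon,\tfrac12\big].$$

There are at least $\varepsilon/(2\delta)$ images. Each lies in $(U')^l$ and has measure at least $2^{-nl}\lambda^l(\mathcal C)$. Hence $\lambda^l(\mathcal C)\le(2\delta/\varepsilon)(2^n\lambda(U'))^l$. □

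Let $\mathcal G$ be the $\sigma$-field of events which are invariant under all permutations of $\xi_1,\ldots,\xi_{m_0}$. The localisation depends on the order of these trials. The point of the next fact is that its events do not.

**FACT 4.** *There is a constant integer $B$ with the following property. For each integer $s\ge2$ there is an event $\mathcal E_s\in\mathcal G$, of probability at least $1-Cs^{-c}$, on which $Q\cap\Lambda_m=\emptyset$ for all $m\ge s^Bm_0$.*

*Proof of Fact 4.* Let $\nu$ be a constant positive integer, chosen below, and let $\tau=n\nu+1$. Put $\ell=\lceil\ln s\rceil$, and for $0\le j\le p+1$ put

$$s_j=s^{\tau^j},\qquad t_j=s_jm_0,\qquad\delta_j=\varepsilon s_j^{-\nu}.$$

Let $\mathcal E_s$ be the event that (a) holds, and that (b) and (c) hold for every $j=0,\ldots,p$:

(a) $\alpha_{\ell m_0}\le r'$.

(b) No $\delta_j$-critical set consists of some of the first $\ell m_0$ trials together with at most $p$ others from among the first $t_j$.

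(c) Every point of $Q\cup\{x_*\}$ is within distance $\delta_jr$ of a trial whose index lies in $(t_j,t_{j+1}]$.

These conditions concern all trials, whether accepted or not, and they define an event in $\mathcal G$.

By (3.2), condition (a) fails with probability at most $e^{-c\ell}\le s^{-c}$. By Fact 3, condition (b) fails for a given $j$ with probability at most

$$\delta_j\sum_{i\ge0}\sum_{l=0}^p\binom{\ell m_0}i\binom{t_j}l\Big(\frac C{m_0}\Big)^{i+l}\le\delta_j\,e^{C\ell}(1+Cs_j)^p\le C\delta_js_j^{C_1}.$$

Here $C_1$ does not depend on $\nu$. We choose $\nu\ge C_1+1$, making this probability at most $C/s$.

For (c), take a $(\delta_jr/2)$-net of $Q\cup\{x_*\}$ with at most $C\delta_j^{-n}$ points. We have $t_{j+1}-t_j\ge s_{j+1}m_0/2$. By (3.2), the failure probability is at most

$$C\delta_j^{-n}\exp(-c\,\delta_j^ns_{j+1})\le Cs_j^{n\nu}e^{-cs_j}\le C/s.$$

This proves the probability estimate.

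Suppose now that $\mathcal E_s$ occurs. Let $A_j$ be the set of accepted trials in $U$ among the first $t_j$ trials. By (a), Fact 2 and (b), the set $A_j$ is not $\delta_j$-critical for any $j\le p$. There are two cases.

*Case 1: $\mu(A_j)>\delta_jr$.* Applying (c) to $x_*$ gives $\alpha_{t_{j+1}}\le\delta_jr$. Hence $Q\cap\Lambda_{t_{j+1}}=\emptyset$.

*Case 2: $\mu(A_j)<-\delta_jr$.* Choose $x\in Q$ at which all cones from $A_j$ are below $-\delta_jr$. These cones are negative on

$$G=\{x'\in S:|x'-x|\le\delta_jr\}.$$

By Fact 1, the cones of points outside $U$ are also negative on $G$, and $G\subseteq U$. Thus $G$ stays in the localisation until another trial in $U$ is accepted. By (c), some trial with index in $(t_j,t_{j+1}]$ falls in $G$. It follows that $A_{j+1}$ is strictly larger than $A_j$.

By Fact 2, Case 2 cannot occur for all $p+1$ values of $j$. So Case 1 occurs for some $j$, and we may take $B=\tau^{p+1}$. □

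We return to the theorem. Let $I_{k+1}(q)$ count the accepted trials $\xi_{m+1}\in Q$ with $K_m=k$. Call such a trial *early* if $m<m_0$, and *late* otherwise. Put $H=1+\ln m_0$.

*Early trials.* Apply (2.2) with $w=m_0/(m_0+1)$, noting that $w^m\ge1/e$ for $m\le m_0$. The expected number of early trials is at most

$$\lambda(Q)\sum_{m<m_0}P[K_m=k]\le\frac C{m_0}\,\frac{H^k}{k!}. \tag{3.3}$$

*Late trials.* Let $j^*$ be the least $j\ge1$ for which $\mathcal E_{2^j}$ occurs, and set

$$m^*=2^{Bj^*}m_0,\qquad\Delta=K_{m^*}-K_{m_0}.$$

Whether a trial after the $m_0$th is a record does not depend on the order of the first $m_0$. Hence $\Delta$ is $\mathcal G$-measurable. Take $j=\lfloor i/(2B)\rfloor$. Fact 4, Markov's inequality and (2.3) give

$$P[\Delta\ge i]\le P[j^*>j]+2^{Bj-i}\le C\rho^{2i}\qquad(i\ge0)$$

for a constant $\rho\in(0,1)$.

Let $Z$ be $p$ plus the number of trials in $U$ which come after the $m_0$th trial and before the next trial with $g\le r'$. Then $Z$ is also $\mathcal G$-measurable. By Facts 1 and 2, it bounds the number of trials accepted in $Q$ after the $m_0$th. The variable $Z-p$ is geometric with mean $\lambda(U)/V(r')\le C$. By the Cauchy–Schwarz inequality,

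$$E[Z\,\mathbf 1\{\Delta\ge i\}]\le C\rho^i.$$

A late trial $\xi_{m+1}$ must have $m_0\le m<m^*$. The number of late trials is therefore at most

$$Z\,\mathbf 1\{K_{m_0}\le k\le K_{m_0}+\Delta\}.$$

Given $\mathcal G$, the first $m_0$ values are distinct and in uniformly random order. Thus **$K_{m_0}$ is independent of $(Z,\Delta)$**. By (2.3), the expected number of late trials is at most

$$C\sum_{i=1}^kP[K_{m_0}=i]\,\rho^{k-i}\le\frac C{m_0}\sum_{i=1}^k\rho^{k-i}\frac{H^{i-1}}{(i-1)!}. \tag{3.4}$$

*Summing over the domain.* We have $1/m_0\le Cg(q)^n$ and $H\le C_2+\ln(1/b(q))$. Combine (3.3) and (3.4), and expand the powers of $H$ by the binomial theorem. Since $\sum_l(C_2/\rho)^l/l!$ is finite, we obtain

$$E[I_{k+1}(q)]\le C\,g(q)^n\sum_{i=0}^k\frac{\rho^{k-i}}{i!}\ln^i\frac1{b(q)}. \tag{3.5}$$

Now let $q$ vary, and write $Q(q)$ for $Q$. If $g(x)>0$ and $|q-x|\le\varepsilon g(x)/2$, then $g(x)/2\le g(q)\le2g(x)$ and $x\in Q(q)$. By (3.2),

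$$\int_S\mathbf 1\{x\in Q(q)\}\,g(q)^{-n}\,d\lambda(q)\ge\Big(\frac\varepsilon{4d}\Big)^n. \tag{3.6}$$

Sum this over the trials counted by $I_{k+1}$. Almost surely,

$$I_{k+1}\le C\int_Sg(q)^{-n}I_{k+1}(q)\,d\lambda(q).$$

Taking expectations and using (3.5) proves the upper bound. □

The margin between $L$ and $M$ is needed only near the minimisers. Zhao uses the same weakening for certified algorithms [13, Theorem 8].

**THEOREM 3.2.** *Let $f$ be $M$-Lipschitz with no flats. Suppose there are $h>0$ and $L<M$ such that (2.1) holds whenever the segment from $x$ to $z$ lies in $\{g\le h\}$. Then for all $k\ge0$,*

$$cJ_k\le E[I_{k+1}]\le C\sum_{i=0}^k\rho^{k-i}J_i,$$

*where $c>0$, $C<\infty$ and $\rho\in(0,1)$ may now depend on $f$.*

This covers every $C^1$ function without flats whose global minimisers are interior, even when $M$ is its exact Lipschitz constant.

*Proof.* Take $M=1$ and $h'=\eta h/(4\kappa)$. If $r=g(q)\le h'$, then $g\le h$ on the convex set $U'\cap S$, so (2.1) holds there. For $z\in S\setminus U'$, let $w$ be the point where the segment from $q$ to $z$ leaves $U'$. Since $f$ is 1-Lipschitz,

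$$F_z(q)\le F_w(q)\le r-\eta(2r/\eta)=-r.$$

Consequently the guard for $q$ and Facts 1–4 remain valid, and so does (3.5), for every such $q$.

The function $\ln(1/b)$ is bounded on $\{g>h'\}$. Theorem 2.1 therefore gives $E[I_{k+1}]\ge J_k-C^k/k!$. Since $I_{k+1}\ge1$, the lower bound follows.

For the upper bound, (3.5) and (3.6) account for all evaluations with $g\le h'/2$. The remaining evaluations have finite expected number over the entire run. Indeed, the expected number of trials until $\alpha_m\le h'/4$ is finite, and after that time these evaluations are $h'/4$ apart. This adds a constant to the bound. By (3.2), $\lambda\{b\le v\}\ge cv$ for $0<v<1$, so $J_k\ge c$ for all $k$, and the constant is absorbed. □

## 4. Linking SAS to the Volume of Level Sets

Write $N(u)=e^{nu}V(e^{-u})$. This compares the volume of a level set with the least volume, up to a constant, which the Lipschitz condition permits. We write $\asymp$ for equality up to positive constant factors.

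**THEOREM 4.1.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, LPLS is SAS if and only if (1.1) holds, that is,*

$$\sup_{s\ge1}\frac1{\sqrt s}\int_s^{s+\sqrt s}N(u)\,du<\infty.$$

Within these hypotheses, then, being SAS depends only on $n$ and the distribution of the values of $f$. Neither the size of $M$ nor the shape of the removal regions plays any part.

**COROLLARY 4.1.** *Assume the hypotheses of Theorem 3.1 or Theorem 3.2.*

*(i) If $V(y)=O(y^n)$ as $y\to0$, then LPLS is SAS. This holds, in particular, if $g$ is at least a positive multiple of the distance to a finite set.*

*(ii) If LPLS is SAS, then $f$ has finitely many global minimisers, and is not differentiable at any interior one.*

*(iii) If $V(y)\asymp y^\gamma\ln^m(1/y)$ as $y\to0$, where $0<\gamma\le n$ and $m\ge0$, then*

$$E[I_k]\asymp k^m(n/\gamma)^k.$$

*In particular, if $g$ is comparable to the squared distance to a finite set of minimisers, then $E[I_k]\asymp2^k$ in every dimension.*

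*Proof of Theorem.* By Theorems 3.1 and 3.2, LPLS is SAS exactly when the $J_k$ are bounded. For $t>0$ put

$$\phi(t)=e^t\lambda\{b\le e^{-t}\},\qquad\pi_j(t)=e^{-t}t^j/j!.$$

Then $\phi(t)=e^{-nt_0}N(t/n+t_0)$, where $e^{-t_0}=(M-L)\omega^{-1/n}$, and

$$J_{j+1}=\int_0^\infty\phi(t)\,\pi_j(t)\,dt. \tag{4.1}$$

These are the Borel means of $\phi$. Their connection with averages over square-root windows is classical [3], and we give the short argument needed here.

For a non-negative, locally bounded function $\psi$, the averages over the windows $[s,s+\sqrt s]$, $s\ge1$, are bounded exactly when

$$\int_a^{a'}\psi\le C\big(a'-a+\sqrt{a'}\big)\qquad(0\le a\le a',\ a'\ge1). \tag{4.2}$$

To obtain (4.2), cover the interval by consecutive windows; the converse is immediate. Condition (4.2) is preserved by increasing affine changes of variable. It therefore holds for $N$ if and only if it holds for $\phi$.

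By Stirling's formula, $\pi_{\lfloor s\rfloor}\ge c/\sqrt s$ on $[s,s+\sqrt s]$. So if the $J_k$ are bounded, the window averages of $\phi$ are bounded.

Conversely, suppose $\phi$ satisfies (4.2). Then $J_1<\infty$. For $j\ge1$, Stirling's formula and the inequality $x-1-\ln x\ge c\min\{(x-1)^2,|x-1|\}$ give

$$\pi_j(t)\le Cj^{-1/2}\exp\big(-c|t-j|/\sqrt j\big).$$

By (4.2), the integral of $\phi$ over $\{t>0:\ l\sqrt j\le|t-j|<(l+1)\sqrt j\}$ is at most $C\sqrt{j(l+2)}$. Hence

$$J_{j+1}\le C\sum_{l\ge0}e^{-cl}\sqrt{l+2},$$

uniformly in $j$. □

*Proof of Corollary.* (i) The function $N$ is bounded on $[0,\infty)$.

(ii) If there are $l$ distinct minimisers, then (3.2) gives $V(y)\ge l\,(y/(Md))^n$ for small $y$. Infinitely many minimisers thus force $N(u)\to\infty$. Differentiability at an interior minimiser $x_*$ has the same effect, since then $g(x)=o(|x-x_*|)$.

(iii) For large $t$ we have $\phi(t)\asymp t^me^{(1-\gamma/n)t}$. A bounded range of $t$ contributes at most $C^k/k!$ to $J_k$. By (4.1),

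$$J_k\asymp\frac{\Gamma(k+m)}{(k-1)!}\Big(\frac n\gamma\Big)^k\asymp k^m\Big(\frac n\gamma\Big)^k$$

for large $k$. The last sequence is non-decreasing, so the discounted sum in the upper bound has the same order. The final assertion is the case $\gamma=n/2$, $m=0$. □

## 5. Examples

### Rates for some simple functions

Table I follows from Corollary 4.1, except for its last line, which follows directly from Theorem 3.1. Here $|x|_2$ is the Euclidean norm.

TABLE I. Expected waiting times on $[-1,1]^n$, with $M>L$

| $f(x)$ | Order of $E[I_k]$ |
|---|---|
| $\lvert x\rvert_2$ | $1$ |
| $\lvert x\rvert_2^{\,a}$, $a>1$ | $a^k$ |
| $\lvert x_1\rvert$ | $n^k$ |
| $\lvert x_1x_2\rvert$, $n=2$ | $k\,2^k$ |
| $\exp(-1/\lvert x\rvert_2)$ | finite exactly when $k\le n$ |

The sinusoids $(1/A)\sin(Ax+B)$ tested in [2] were run with their exact constant $M=1$. When their minimisers are interior, Theorem 3.2 applies, and $E[I_k]\asymp2^k$.

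### Linear total work without SAS

Fix $0<\theta\le1$ and put

$$w(u)=1+\sum_{j\ge1}2^{\theta j}\,\mathbf 1\{2^j\le u\le2^j+1\}.$$

Let $V$ be the distribution function on $[0,1]$ with density $c_0w(\ln(1/y))$, where $c_0$ is the normalising constant. On $S=[0,1]$, take $f=V^{-1}$ and $D=[-1,1]$. This function is strictly increasing and $(1/c_0)$-Lipschitz. Let $M>1/c_0$.

Here $N(u)=c_0\int_0^\infty w(u+v)e^{-v}\,dv$. Consequently $N\ge c\,2^{\theta j}$ on $[2^j-1,2^j]$, while

$$\int_a^{a'}N\le C\big(a'-a+(a')^\theta\big)\qquad(0\le a\le a',\ a'\ge1).$$

By Theorem 4.1, LPLS is SAS exactly when $\theta\le\frac12$. In that range it is SAS although the minimum is not sharp, for $N$ is unbounded and so $\liminf_{x\to0}f(x)/x=0$.

On the other hand, let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. For every $\theta\le1$, equation (4.1) gives

$$\sum_{i=1}^kJ_i=E\int_0^{\Gamma_k}\phi(t)\,dt=O(k).$$

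By Corollary 3.1, $E[R(k)]=O(k)$. Thus for $\frac12<\theta\le1$ the first $k$ records cost only a constant multiple of what they cost PAS, and yet LPLS is not SAS.

### Limits of the results

Our upper bounds exclude functions with flats, for which ties change the law of the record count. They also exclude functions whose slope reaches $M$ arbitrarily near the minimum, for which the contraction in Fact 3 need not raise the cones. The one-variable theorem of [2] belongs to this second case, and is not a consequence of ours. We do not have a criterion for SAS there, although Theorem 2.1 and Corollary 2.1 apply whenever there are no flats. Finally, we have not tracked how $C$ and $\rho$ depend on $n$. Corollary 2.1 shows that polynomial bounds on $\beta$ cannot be expected.
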